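# Ensemble sampling guarantees for arbitrary finite-variance perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a conjecture of Janz, Akhavan, and Szepesvári: the time-uniform exceedance bound behind linear ensemble sampling does not require Gaussian perturbations. It holds for every nondegenerate centered law with finite variance, once the ensemble size exceeds a constant multiple of the realized log-determinant. The proof treats the ensemble as one vector-valued regression with a diagonal kernel and, following Massiani et al., places a Gaussian mixture on the elementary block only. As a result, $O(d\ln n)$ models give regret $\tilde O(d^{3/2}\sqrt n)$ in dimension $d$ over $n$ rounds, for all such laws. After a warm-up, the same rate holds for the online bootstrap, whose models are fitted to different subsamples without synthetic noise. Finally, we show that $\Omega(d\ln n)$ models are necessary for ensemble sampling when action sets are chosen adaptively.

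## 1 Introduction and related work

Many learning agents decide what to try next by consulting an ensemble. They maintain $m$ models, each trained on its own randomly altered copy of the data, and act greedily for a model drawn at random. The alteration may be additive noise on the rewards, as in *ensemble sampling* [2], or a random subsample, as in the *online bootstrap* [3, 4]. In both cases it is drawn once and kept. Later data therefore depend on it, and the models are not independent given the history.

For linear bandits, the benchmark is the regret $\tilde O(d^{3/2}\sqrt n)$ of Thompson sampling [11]. Existing analyses for general action sets have at least one of four restrictions: (i) the ensemble grows with the number of actions [5, 7]; (ii) the regret is $\tilde O(d^{5/2}\sqrt n)$ [6]; (iii) the algorithm is modified [6, 9, 10]; or (iv) the perturbations are exactly Gaussian [8].

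The closest work is that of Janz, Akhavan, and Szepesvári [8], who reach the benchmark with $m=O(d\ln n)$. They show that, in every direction and at all times, a constant fraction of the models has a perturbation exceeding a constant multiple of its natural scale. Their proof represents Gaussian sums exactly as Brownian motions with a common clock. They conjecture that this *exceedance bound* holds for other laws, such as the Rademacher law, and note that unequal clocks are a further obstacle. Both issues arise for the bootstrap, where the weights are nonnegative and each model has its own Gram matrix. They also prove that $m>d/2$ is necessary, which leaves a gap of order $\ln n$.

Our starting point comes from conditional hypothesis testing. Massiani et al. [1] study least squares with sampling operators of the form $\tilde L\otimes\mathrm{id}_{\mathcal V}$. They apply the Gaussian method of mixtures [12] to the first factor, the *elementary block*, and treat $\mathcal V$ by a separate, non-Gaussian argument. Only the determinant of the elementary block then appears. An ensemble has this structure with $\mathcal V=\mathbb R^m$, because all models see the same actions.

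The bound of [1] says that the perturbations are not too large, while exploration requires that they are not too small. We therefore keep its Gaussian mixture and change the treatment of $\mathcal V$, using a product of scalar supermartingales that grow when a model *fails* to exceed the threshold. These are in the spirit of the Burkholder–Gundy inequalities for regular martingale transforms [13]. We evaluate the mixture by a change of measure, as in [14, 15].

For the bootstrap, the regret analyses in [18, 19] redraw the randomness attached to the whole history in each round, and [20] acts on the most optimistic of several batches in a multi-armed problem. We know of no earlier guarantee for persistent bootstrap replicates in linear bandits. Our lower bound combines an adaptive design in the spirit of [16] with a potential argument of the kind used for online vector balancing [17].

**Contributions and outline.**

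1. We prove the conjectured exceedance bound, under an assumption that is necessary among centered laws of bounded variance (Theorem 3.2).
2. We deduce regret $\tilde O(d^{3/2}\sqrt n)$ for unmodified ensemble sampling with $O(d\ln n)$ models (Theorem 4.2). For non-Gaussian perturbations, this improves on [6] by a factor $d$ and removes its symmetrization and light-tail requirements.
3. We obtain the same rate for the online bootstrap, where each observation updates $O(1)$ models on average (Theorem 4.3).
4. We show that the size $d\ln n$ is optimal for adaptively chosen action sets (Theorem 5.1).

The proofs are in Appendices A to C.

## 2 Preliminaries and notation

We write $[m]=\{1,\dots,m\}$, $r_+=\max\{r,0\}$, and $\|h\|_V^2=h^\top Vh$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The constant $C$ may change from line to line.

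**Perturbation processes.** Let $(\mathcal F_t)_{t\ge0}$ be a filtration. For $t\geq1$, let $x_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable and let $\xi_t^1,\dots,\xi_t^m\in\mathbb R$ be $\mathcal F_t$-measurable. We call $(x_t,\xi_t)_t$ a *perturbation process* if, conditionally on $\mathcal F_{t-1}$, the $\xi_t^j$ are independent and centered with second moments at most $1$. We set

$$V_t=\sum_{s\le t}x_sx_s^\top,\quad S_t^j=\sum_{s\le t}\xi_s^jx_s,\quad \gamma_t=\ln\det(I+V_t),\quad Z_t^j=\|S_t^j\|^2_{(I+V_t)^{-1}}.\tag{1}$$

**Self-normalized bounds.** A random vector $\eta$ is $\sigma$-subgaussian if $\mathbb E e^{\langle v,\eta\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We use the following finite-dimensional case of [1, Appendix E].

**Theorem 2.1.** *Let $(x_t)$ be as above. Let $\eta_t\in\mathbb R^k$ be $\mathcal F_t$-measurable and $\sigma$-subgaussian conditionally on $\mathcal F_{t-1}$, and let $M_t=(I+V_t)^{-1/2}\sum_{s\le t}x_s\eta_s^\top$. With probability at least $1-\delta$, for all $t$,*

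$$\|M_t\|_F^2\le k\sigma^2\big(\gamma_t+2\ln(1/\delta)\big).$$

The case $k=1$ is [12, Theorem 1]. Applying that case along a $1/2$-net of the unit sphere of $\mathbb R^k$ gives, with probability at least $1-\delta$ and for all $t$,

$$\|M_t\|^2\le4\sigma^2\big(\gamma_t+2\ln(5^k/\delta)\big).\tag{2}$$

**Linear bandits.** An unknown parameter satisfies $\|\theta^\star\|\le1$. In round $t$, the learner receives a nonempty compact subset $\mathcal A_t$ of the unit ball, which may depend on everything that happened before round $t$. It picks $X_t\in\mathcal A_t$ and observes $Y_t=\langle X_t,\theta^\star\rangle+\eta_t$, where $\eta_t$ is $1$-subgaussian given the past and $X_t$. The regret is

$$R_n=\sum_{t\le n}\max_{x\in\mathcal A_t}\langle x-X_t,\theta^\star\rangle.$$

An *ensemble algorithm* maintains models $\theta_t^1,\dots,\theta_t^m$. In round $t$, it draws a fresh uniform index $J_t\in[m]$ and plays a maximizer of $\langle x,\theta_{t-1}^{J_t}\rangle$ over $\mathcal A_t$, with measurable tie-breaking. For a horizon $n$ and $\delta\in(0,1)$, we write

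$$\Gamma=d\ln(2+n/d)+\ln(1/\delta).$$

## 3 Exceedance bounds for arbitrary perturbations

Beyond the definition of a perturbation process, we only need the perturbations not to vanish.

**Assumption 3.1.** There are $a,\ell\in(0,1]$ such that, for all $t$ and $j$, almost surely,

$$\mathbb E\big[\min\{(\xi_t^j)^2,\ |\xi_t^j|/\ell\}\mid\mathcal F_{t-1}\big]\ge a.$$

We call a time $t$ *admissible* if $x_sx_s^\top\preceq\ell^2V_t$ for all $s\le t$. The main case is $\ell=1$. Then all times are admissible, and every nondegenerate centered law with variance at most $1$ satisfies the assumption for some $a$. Smaller values of $\ell$ are used only for the bootstrap.

**Theorem 3.2.** *Consider a perturbation process satisfying Assumption 3.1. There are $c,p,\varepsilon>0$, depending only on $a$, such that the exceedance frequency*

$$\mathrm{Ex}_t(h)=\frac1m\,\#\big\{j\in[m]:\langle h,S_t^j\rangle\ge c\|h\|_{V_t}\big\}$$

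*has the following properties.*

1. *With probability at least $1-2e^{-\varepsilon m}$, we have $\mathrm{Ex}_t(h)\ge p$ for all admissible $t$ with $\gamma_t\le\varepsilon m$ and all $h$ with $\|h\|\le\|h\|_{V_t}$.*
2. *Fix $u\in\mathbb R^d$. With probability at least $1-e^{-\varepsilon m}$, we have $\mathrm{Ex}_t(u)\ge p$ for all admissible $t$ with $\|u\|_{V_t}\ge1$ and $\ln(3+\log_2\|u\|_{V_t})\le\varepsilon m$.*

The proof is in Appendix A. In ensemble sampling $V_t\succeq I$, so the first statement covers all directions. The two statements give the ensemble sizes $d\ln n$ for all directions and $\ln\ln n$ for one direction, which [8] proves for Gaussian perturbations. This settles the conjecture. Even in the Gaussian case, the first statement replaces $d\ln n$ by the realized log-determinant and needs no horizon.

The assumption cannot be dropped. Suppose the first statement holds for i.i.d. copies of some $\xi$ and all large $m$. Taking $d=t=x_1=1$, the law of large numbers gives $\mathbb P[\xi\ge c]\ge p$. Assumption 3.1 then holds with $\ell=1$ and $a=p\min\{c^2,c\}$.

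## 4 Guarantees for ensemble algorithms

We first state an abstract link between optimistic models and regret. We then apply it to two algorithms. The proofs are in Appendix B.

### 4.1 From optimism to regret

The following lemma is a mean-square version of the reductions in [6, 11]. Working with mean squares is what allows heavy tails.

**Lemma 4.1.** *Let $V\succ0$. Let $x^\star,x^1,\dots,x^m$ maximize the inner product with $\theta^\star,\theta^1,\dots,\theta^m$, respectively, over a common set. If $\langle x^\star,\theta^j-\theta^\star\rangle\ge0$ for at least $pm$ indices $j$, then*

$$\frac1m\sum_j\langle x^\star-x^j,\theta^\star\rangle\le\frac3p\,b\,w,\quad\text{where}\quad b^2=\frac1m\sum_j\|\theta^j-\theta^\star\|_V^2,\quad w^2=\frac1m\sum_j\|x^j\|_{V^{-1}}^2.$$

### 4.2 Ensemble sampling

Ensemble sampling with scale $\rho$ uses

$$V_t=I+\sum_{s\le t}X_sX_s^\top,\quad S_t^j=\zeta^j+\sum_{s\le t}\xi_s^jX_s,\quad\theta_t^j=V_t^{-1}\Big(\sum_{s\le t}Y_sX_s+\rho S_t^j\Big).\tag{3}$$

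The coordinates of the $\zeta^j$ and the $\xi_s^j$ are fresh independent copies of a random variable $\xi$, with $\xi_s^j$ drawn at the end of round $s$. This is the setting of (1), preceded by $d$ steps with regressors $e_1,\dots,e_d$.

**Theorem 4.2.** *Let $\xi$ be centered with variance $1$, and take $c,\varepsilon$ from Theorem 3.2 with $a=\mathbb E\min\{\xi^2,|\xi|\}$. If $m\ge\Gamma/\varepsilon$ and $\rho=3\sqrt\Gamma/c$, then*

$$\mathbb E R_n\le C\,\Gamma^{3/2}\sqrt n+6n\delta.$$

*If $\xi$ is also $\sigma$-subgaussian, then $R_n\le C\sigma\Gamma^{3/2}\sqrt n$ with probability at least $1-6\delta$. The constant $C$ depends only on $a$.*

With $\delta=1/n$, an ensemble of size $O(d\ln n)$ thus matches the regret of Thompson sampling up to logarithms. One random bit per model and round suffices. The law may also be skewed or have no moment beyond the second.

### 4.3 The online bootstrap

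We now assume that $\mathcal A_t=\mathcal A$ is fixed and spans $\mathbb R^d$. We also assume that $|\eta_t|\le1$ and that $\eta_t$ has conditional variance at least $\nu>0$, since the reward noise now drives exploration.

Each observation is given to each model independently with probability $q$, and is never reassigned. Each model is an ordinary least-squares fit to the observations it has received.

The algorithm starts with a *warm-up of accuracy $\ell_0$*. This is a fixed list of $n_0$ actions whose Gram matrix $W$ satisfies $\|x\|_{W^{-1}}\le\ell_0$ on $\mathcal A$. By the Kiefer–Wolfowitz theorem [21, Theorem 21.1] and rounding, we can and do take $n_0\le d/\ell_0^2+d(d+1)/2$.

**Theorem 4.3.** *There are constants $C_1,C_2,C_3,C$, depending only on $\nu$, such that the online bootstrap with $m=\lceil C_1\Gamma\rceil$, $q=1/(1+C_2\Gamma)$, and $\ell_0=1/(C_3\Gamma^2)$ satisfies*

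$$\mathbb E R_n\le C\big(\Gamma^{3/2}\sqrt n+d\,\Gamma^4+n\delta\big).$$

Here subsampling plays the role of the scale $\rho$. Since $mq=O(1)$, each observation updates a constant number of models on average, whereas ensemble sampling updates all $m$.

## 5 A lower bound on the ensemble size

The condition $m\gtrsim\gamma_t$ reflects a real limitation. An adaptive design can use successive increases of the log-determinant to push all models to one side of a hyperplane.

**Theorem 5.1.** *Consider ensemble sampling (3) with $d\ge3$, any $m\ge1$, and any $\rho\ge1$. Let $\xi$ be centered with variance $1$ and finite fourth moment. Let $N=Cd^4e^{Cm/d}$, where $C$ is a large constant depending only on $\mathbb E\xi^4$. There is a bandit instance with noiseless rewards such that*

$$\mathbb P\big[\forall n,\ R_n\ge n/N-1\big]\ge1/3.$$

*If $\xi$ is Rademacher, the action sets can be chosen as functions of the past actions and rewards only.*

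The proof is in Appendix C. For fixed $\alpha>0$ and $n$ above a suitable polynomial in $d$, a regret bound of order $\mathrm{poly}(d)\,n^{1-\alpha}$ therefore requires $m=\Omega(d\ln n)$. Together with Theorem 4.2, this determines the ensemble size up to a constant factor.

Within $N$ rounds, the proof produces a direction $h$ with $\mathrm{Ex}_t(h)=0$. The first statement of Theorem 3.2 is thus sharp as well, including for Gaussian perturbations.

## 6 Conclusion

We proved the exceedance conjecture of [8] for all nondegenerate centered laws with finite variance, using the separation of [1] between an elementary block and an output space. This gives the regret of Thompson sampling for ensemble sampling and for the online bootstrap. It also gives the optimal ensemble size under adaptive action sets.

Three limitations remain. The constants are explicit but far too conservative for tuning. The lower bound uses changing action sets, so it does not decide whether $d\ln n$ models are needed for a fixed one. The bootstrap guarantee needs a warm-up and bounded, nondegenerate reward noise.

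## A Proof of Theorem 3.2

**Proof summary.** We first build a positive supermartingale for one model in one direction, which exceeds $1$ when that model lies below the threshold. The product over the models is again a supermartingale, by conditional independence. We then integrate this product against a single Gaussian measure on directions. The gain is proportional to $m$, while the log-determinant is paid once.

Throughout, we set

$$\kappa=\frac a{80},\quad c=\frac\kappa{32},\quad\omega=\frac{\kappa^2}{512},\quad p=\frac\omega2,\quad\varepsilon=\frac{c^2\omega^2}{100}.$$

### A.1 A supermartingale for one direction

Let $\phi(r)=\sqrt{1+r^2}-1$, which is convex with $0\le\phi(r)\le|r|$. Define

$$F(r,v)=e^{\kappa v}\big(1-\phi(r)\big)-1-2r+\frac\kappa8(r^2-v),\qquad U=1+\frac\kappa{64}F.$$

Note that $U(0,0)=1$.

**Lemma A.1.** *Let $\xi$ be centered, with $\mathbb E\xi^2\le1$ and $\mathbb E\min\{\xi^2,|\xi|/\ell\}\ge a$. For all $r\in\mathbb R$:*

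1. *if $v\geq0$ and $s^2\le2\ell^2$, then $\mathbb E\,U(r+s\xi,v+s^2)\le U(r,v)$;*
2. *if $v\in[0,2]$, then $U(r,v)\ge1/2$;*
3. *if $v\in[1/2,2]$, then $\ln U(r,v)\ge\omega-\mathbf 1\{r>2c\}$.*

*Proof.* The terms $-2r$ and $r^2-v$ do not increase in expectation. For the first claim, it thus suffices to show

$$\mathbb E\big[1-\phi(r+s\xi)\big]\le e^{-\kappa s^2}\big(1-\phi(r)\big).\tag{4}$$

If $\phi(r)\ge1$, Jensen's inequality bounds the left side by $1-\phi(r)\le0$, and (4) follows.

Otherwise $|r|<\sqrt3$, so $\phi''(y)=(1+y^2)^{-3/2}\ge1/27$ on $[r-1,r+1]$. Taylor's formula for $|u|\le1$, and convexity for $|u|>1$, give

$$\phi(r+u)-\phi(r)-\phi'(r)u\ge\tfrac1{54}\min\{u^2,|u|\}.$$

Since $|s|\le\sqrt2\,\ell$, we have $\min\{s^2\xi^2,|s\xi|\}\ge2^{-1/2}s^2\min\{\xi^2,|\xi|/\ell\}$. Hence $\mathbb E\phi(r+s\xi)\ge\phi(r)+\kappa s^2$. As $0<1-\phi(r)\le1$, the left side of (4) is at most $(1-\kappa s^2)(1-\phi(r))$. This proves (4).

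For $v\in[0,2]$, we have $1+\kappa v\le e^{\kappa v}\le2$. Therefore

$$F(r,v)\ge\frac{7\kappa v}8-4r_++\frac\kappa8r^2\ge-\frac{32}\kappa,$$

which gives the second claim.

If moreover $v\ge1/2$ and $r\le2c=\kappa/16$, the first of these inequalities gives $F\ge3\kappa/16$. Then $\ln U\ge\ln(1+3\kappa^2/1024)\ge\omega$. If $r>2c$, we use $\ln U\ge-\ln2\ge\omega-1$. ∎

For $h\in\mathbb R^d$, define $G_0(h)=1$ and

$$G_t(h)=\mathbf 1\Big\{\|h\|_{V_t}^2\le2,\ \max_{s\le t}\langle h,x_s\rangle^2\le2\ell^2\Big\}\prod_{j=1}^mU\big(\langle h,S_t^j\rangle,\|h\|_{V_t}^2\big).$$

**Lemma A.2.** *The process $(G_t(h))_t$ is a nonnegative supermartingale. If $t$ is admissible and $\|h\|_{V_t}^2\in[1/2,2]$, then*

$$\ln G_t(h)\ge\omega m-\#\{j:\langle h,S_t^j\rangle>2c\}.\tag{5}$$

*Proof.* The indicator is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. Where it equals $1$, the factors are positive and conditionally independent. Each has conditional mean at most its previous value, by Lemma A.1 with $s=\langle h,x_t\rangle$. This proves the first assertion.

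Under the conditions of the second assertion, the indicator equals $1$, and (5) follows from the third claim of Lemma A.1. ∎

### A.2 Self-normalized norms under finite variance

The next lemma replaces Theorem 2.1 when there are no exponential moments.

**Lemma A.3.** *Every perturbation process satisfies $\mathbb EZ_t^j\le\mathbb E\gamma_t$. For each $\mu>0$, with probability at least $1-\delta$, for all $t$,*

$$\sum_j\ln(1+\mu Z_t^j)\le m\mu\gamma_t+\ln(1/\delta).$$

*Proof.* Write $\Delta_t=\gamma_t-\gamma_{t-1}$. The matrix determinant lemma gives $\|x_t\|^2_{(I+V_t)^{-1}}=1-e^{-\Delta_t}\le\Delta_t$. Expanding the square and using $V_t\succeq V_{t-1}$, we obtain

$$\mathbb E[Z_t^j\mid\mathcal F_{t-1}]\le Z_{t-1}^j+\Delta_t.$$

This proves the first claim. It also gives $\mathbb E[1+\mu Z_t^j\mid\mathcal F_{t-1}]\le(1+\mu Z_{t-1}^j)e^{\mu\Delta_t}$. By conditional independence, $e^{-m\mu\gamma_t}\prod_j(1+\mu Z_t^j)$ is a nonnegative supermartingale starting at $1$. Ville's inequality concludes the proof. ∎

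### A.3 Mixing over the elementary block

*Proof of Theorem 3.2, first statement.* We may assume $\varepsilon m\ge\ln2$, since otherwise there is nothing to prove. Let $\tau^2=4/(\omega m)$, $\pi=\mathcal N(0,\tau^2I)$, and $\mu=2\tau^2/c^2$. By Lemma A.2, Tonelli's theorem, Ville's inequality, and Lemma A.3, with probability at least $1-2e^{-\varepsilon m}$, for all $t$,

$$\int G_t\,\mathrm d\pi\le e^{\varepsilon m}\qquad\text{and}\qquad\sum_j\ln(1+\mu Z_t^j)\le m\mu\gamma_t+\varepsilon m.\tag{6}$$

The rest of the argument is deterministic. Fix an outcome satisfying (6) and an admissible $t$ with $\gamma_t\le\varepsilon m$, and drop the index $t$. The case $h=0$ is trivial. By homogeneity, assume $\|h\|_V=1$, so that $\|h\|\le1$.

Let $Q=\mathcal N(h,\tau^2(I+V)^{-1})$ and $B=\{h':\|h'-h\|_V\le1/4\}$. The Gaussian formula for relative entropy and Markov's inequality give

$$\mathrm{KL}(Q\|\pi)\le\frac1{2\tau^2}+\frac\gamma2,\qquad Q(B^c)\le16\tau^2\,\mathrm{Tr}\big(V(I+V)^{-1}\big)\le16\tau^2\gamma\le\frac12.$$

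Let $Q_B$ be $Q$ conditioned on $B$. Splitting the relative entropy over $B$ and $B^c$ shows that $Q(B)\,\mathrm{KL}(Q_B\|\pi)\le\mathrm{KL}(Q\|\pi)+\ln2$. The Donsker–Varadhan inequality and (6) then yield

$$\int\ln G\,\mathrm dQ_B\le\mathrm{KL}(Q_B\|\pi)+\varepsilon m\le\tau^{-2}+\gamma+2\ln2+\varepsilon m\le\frac{\omega m}4+4\varepsilon m.\tag{7}$$

Every $h'\in B$ has $\|h'\|_V^2\in[1/2,2]$, so (5) applies to it. Under $Q$, the variable $\langle h'-h,S^j\rangle$ is centered with variance $\tau^2Z^j$. If $\langle h,S^j\rangle<c$, Chebyshev's inequality and $Q(B)\ge1/2$ give

$$Q_B\big[\langle h',S^j\rangle>2c\big]\le\min\{1,\mu Z^j\}\le2\ln(1+\mu Z^j).$$

For the other $m\,\mathrm{Ex}(h)$ indices, we bound this probability by $1$. Integrating (5) and using (6),

$$\int\ln G\,\mathrm dQ_B\ge\omega m-m\,\mathrm{Ex}(h)-2m\mu\gamma-2\varepsilon m.\tag{8}$$

Finally, $2\mu\gamma\le16\varepsilon/(c^2\omega)=0.16\,\omega$ and $6\varepsilon\le0.06\,\omega$. Comparing (7) and (8) gives $\mathrm{Ex}(h)\ge(0.75-0.22)\,\omega\ge p$. ∎

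*Proof of Theorem 3.2, second statement.* By Ville's inequality, with probability at least $1-e^{-\varepsilon m}$, for all $t$,

$$\sum_{k\ge0}\frac{G_t(2^{-k}u)}{(k+1)(k+2)}\le e^{\varepsilon m}.$$

For $t$ as in the statement, choose $k\ge0$ with $\|2^{-k}u\|_{V_t}^2\in[1/2,2]$. Then $k+2\le3+\log_2\|u\|_{V_t}$, so $\ln G_t(2^{-k}u)\le3\varepsilon m$. By (5), at least $(\omega-3\varepsilon)m\ge pm$ indices satisfy $\langle2^{-k}u,S_t^j\rangle>2c\ge c\|2^{-k}u\|_{V_t}$. ∎

## B Proofs of the regret bounds

### B.1 Proof of Lemma 4.1 and a consequence

*Proof.* Write $b_j=\|\theta^j-\theta^\star\|_V$ and $w_j=\|x^j\|_{V^{-1}}$. Call $i$ *optimistic* if $\langle x^\star,\theta^i-\theta^\star\rangle\ge0$. For such $i$, we have $\langle x^\star,\theta^\star\rangle\le\langle x^i,\theta^i\rangle$, so $\langle x^\star-x^i,\theta^\star\rangle\le b_iw_i$. For any $j$, the optimality of $x^j$ gives

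$$\langle x^i-x^j,\theta^\star\rangle\le\langle x^i-x^j,\theta^\star-\theta^j\rangle\le b_j(w_i+w_j).$$

Add the two bounds and average over all $j$ and all optimistic $i$. By the Cauchy–Schwarz inequality, each of the three resulting terms is at most $bw/p$. ∎

From now on, $b_t$ and $w_t$ denote the quantities $b$ and $w$ in round $t$, with $V=V_{t-1}$. Given the past and $\mathcal A_t$, the left side of Lemma 4.1 is the mean regret of round $t$, and $w_t^2$ is the mean of $\|X_t\|^2_{V_{t-1}^{-1}}$.

In both applications, $V_{n_0}=I$ and the actions have norm at most $1$, with $n_0=0$ for ensemble sampling. The elliptical potential lemma [21, Lemma 19.4] gives $\sum_{n_0<t\le n}\|X_t\|^2_{V_{t-1}^{-1}}\le2\Gamma$. Each round has regret at most $2$.

Suppose that, on an event $\mathcal E$, a fraction $p'$ of the models is optimistic in all rounds $n_0<t\le n$. Lemma 4.1 and the Cauchy–Schwarz inequality then give

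$$\mathbb ER_n\le2n_0+2n\,\mathbb P[\mathcal E^c]+\frac3{p'}\Big(2\Gamma\sum_{n_0<t\le n}\mathbb E[\mathbf 1_{\mathcal E}b_t^2]\Big)^{1/2}.\tag{9}$$

### B.2 Proof of Theorem 4.2

For $t\le n$, we have $V_t\succeq I$ and $\gamma_t\le d\ln(2+n/d)\le\varepsilon m$. Let $\hat\theta_t=V_t^{-1}\sum_{s\le t}Y_sX_s$, so that $\hat\theta_t-\theta^\star=V_t^{-1}(\sum_{s\le t}\eta_sX_s-\theta^\star)$. By Theorem 2.1 with $k=1$ and regressors $X_s$, with probability at least $1-\delta$, for all $t\le n$,

$$\|\hat\theta_t-\theta^\star\|_{V_t}\le1+\sqrt{2\Gamma}\le3\sqrt\Gamma.$$

Let $\mathcal E$ be the intersection of this event with that of the first statement of Theorem 3.2. Then $\mathbb P[\mathcal E^c]\le3\delta$.

On $\mathcal E$, take $h=V_t^{-1}x^\star$, where $x^\star$ is optimal in round $t+1$. At least $pm$ models satisfy

$$\langle x^\star,\theta_t^j-\theta^\star\rangle=\langle x^\star,\hat\theta_t-\theta^\star\rangle+\rho\langle h,S_t^j\rangle\ge(\rho c-3\sqrt\Gamma)\|x^\star\|_{V_t^{-1}}=0.$$

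Moreover, $V_t^{-1}\preceq2(I+V_t)^{-1}$, so on $\mathcal E$,

$$b_{t+1}^2\le18\Gamma+\frac{4\rho^2}m\sum_jZ_t^j.\tag{10}$$

Lemma A.3 gives $\mathbb E[\mathbf 1_{\mathcal E}b_t^2]\le C\Gamma^2$, and (9) proves the bound in expectation.

If $\xi$ is $\sigma$-subgaussian, then $\sigma\ge1$, and each of the following holds with probability at least $1-\delta$.

- By Theorem 2.1 with $k=m$, we have $\frac1m\sum_jZ_t^j\le2\sigma^2\Gamma$ for all $t\le n$.
- By Ville's inequality and the bound $\mathbb Ee^{-y}\le e^{-\mathbb Ey/2}$ for random $y\in[0,1]$, we have $\sum_{t\le n}w_t^2\le4\Gamma+2\ln(1/\delta)\le6\Gamma$.
- By the Azuma–Hoeffding inequality, $R_n$ exceeds the sum of the conditional mean regrets by at most $\sqrt{2n\ln(1/\delta)}$.

On the intersection of these events with $\mathcal E$, Lemma 4.1 and (10) give $R_n\le C\sigma\Gamma^{3/2}\sqrt n$. ∎

### B.3 Proof of Theorem 4.3

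**Setup.** Take $c,p,\varepsilon$ from Appendix A with $a=1$, and set

$$c_1=c\sqrt{\nu/2},\quad\rho=\frac{8\sqrt\Gamma}{c_1},\quad q=\frac1{1+\rho^2},\quad m=\Big\lceil\frac{2\Gamma}{\nu\varepsilon}\Big\rceil.$$

Then $\rho\ge1$ and $m\ge8\Gamma/p$. We choose $C_3$ large in terms of $\nu$ as the proof requires. We may assume $n>n_0$.

Let $V_t=\sum_{s\le t}X_sX_s^\top$. Least-squares predictions and regret are invariant under linear changes of coordinates. We may therefore assume $V_{n_0}=I$ and $\|x\|\le\ell_0\le1$ on $\mathcal A$. Below, $n_0\le t\le n$, so that $V_t\succeq I$ and $\gamma_t\le d\ln(2+n/d)$.

Let $\xi_s^j=\rho$ if model $j$ receives observation $s$, and $\xi_s^j=-1/\rho$ otherwise. These variables are centered, have variance $1$, and are bounded by $\rho$. They thus satisfy Assumption 3.1 with $a=1$ and $\ell=1/\rho$. The inclusion indicator equals $q(1+\rho\xi_s^j)$. Define

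$$z_t^0=V_t^{-1/2}\sum_{s\le t}\eta_sX_s,\quad z_t^j=V_t^{-1/2}\sum_{s\le t}\xi_s^j\eta_sX_s,\quad E_t^j=\rho V_t^{-1/2}\Big(\sum_{s\le t}\xi_s^jX_sX_s^\top\Big)V_t^{-1/2}.$$

Whenever $\|E_t^j\|<1$, the normal equations read

$$V_t^{1/2}(\theta_t^j-\theta^\star)=(I+E_t^j)^{-1}(z_t^0+\rho z_t^j).\tag{11}$$

**Gram matrices.** Let the scalars $\chi_s$ be centered given the past and $X_s$, with $|\chi_s|\le L$. Then $\chi_sX_s$ is a conditionally $L\ell_0$-subgaussian vector. By (2) and $V_t\succeq I$, with probability at least $1-\delta'$, for all $t$ in our range,

$$\Big\|V_t^{-1/2}\Big(\sum_{s\le t}\chi_sX_sX_s^\top\Big)V_t^{-1/2}\Big\|\le CL\ell_0\sqrt{\Gamma+\ln(1/\delta')}.$$

We apply this to $\eta_s^2$ minus its conditional mean, with $\delta'=\delta$. We also apply it to each sequence $(\xi_s^j)_s$, with $\delta'=\delta/m$. Since $\ln m\le C\Gamma$, the latter gives $\|E_t^j\|\le C\ell_0\Gamma^{3/2}$. For $C_3$ large, with probability at least $1-2\delta$,

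$$\sum_{s\le t}\eta_s^2X_sX_s^\top\succeq\frac\nu2V_t\qquad\text{and}\qquad\max_j\|E_t^j\|\le\frac{c_1}{16}\sqrt{\frac p\Gamma}\le\frac12.\tag{12}$$

**Exceedances.** The inclusion indicators are independent of the current reward. We may therefore apply Theorem 3.2 with regressors $\tilde x_s=\sqrt{2/\nu}\,\eta_sX_s$, using a filtration that reveals $\eta_s$ before $\xi_s$.

Under (12), their Gram matrix satisfies $I\preceq V_t\preceq\tilde V_t\preceq(2/\nu)V_t$. Hence $\tilde\gamma_t\le2\Gamma/\nu\le\varepsilon m$. The time $t$ is admissible, because $\|\tilde x_s\|\le\sqrt{2/\nu}\,\ell_0\le1/\rho$ for $C_3$ large. We take $h=V_t^{-1/2}u$ in Theorem 3.2. Outside a further event of probability $2\delta$, every unit vector $u$ then satisfies

$$\#\{j:\langle u,z_t^j\rangle\ge c_1\}\ge pm.\tag{13}$$

**Norms.** By Theorem 2.1, with probability at least $1-\delta$, we have $\|z_t^0\|\le2\sqrt\Gamma$ for all $t$ in our range.

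Next, $(X_s,(\eta_s\xi_s^j)_j)_s$ is a perturbation process, and its quantities from (1) satisfy $\|z_t^j\|^2\le2Z_t^j$. Apply Lemma A.3 with $\mu=p/(8\Gamma)$. With probability at least $1-\delta$,

$$\sum_j\ln(1+\mu Z_t^j)\le pm/8+\Gamma\le pm/4.$$

At most $pm/2$ indices then have $\mu Z_t^j\ge1$. All others satisfy $\|z_t^j\|\le4\sqrt{\Gamma/p}$.

**Conclusion.** Let $\mathcal E$ be the intersection of these events, so that $\mathbb P[\mathcal E^c]\le6\delta$. If $x^\star=0$, all models are optimistic. Otherwise, let $u$ be the unit vector along $V_t^{-1/2}x^\star$.

On $\mathcal E$, at least $pm/2$ indices satisfy both the inequality in (13) and the norm bound. By (12), we have $\|(I+E_t^j)^{-1}\|\le2$ and $\|(I+E_t^j)^{-1}-I\|\le2\|E_t^j\|$. For these indices, (11) gives

$$\langle u,V_t^{1/2}(\theta_t^j-\theta^\star)\rangle\ge\rho c_1-2\|z_t^0\|-2\rho\|E_t^j\|\|z_t^j\|\ge\rho c_1-4\sqrt\Gamma-\frac{\rho c_1}2=0.$$

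These models are therefore optimistic.

For every $j$, (11) also gives $\|\theta_t^j-\theta^\star\|_{V_t}\le4\sqrt\Gamma+2\rho\|z_t^j\|$ on $\mathcal E$. Lemma A.3 then yields $\mathbb E[\mathbf 1_{\mathcal E}b_{t+1}^2]\le C\Gamma^2$. The theorem follows from (9) with $p'=p/2$ and $n_0\le Cd\,\Gamma^4$. ∎

## C Proof of Theorem 5.1

Constants in this appendix depend only on $\mathbb E\xi^4$.

**Proof summary.** We maintain a direction $h$ and force actions orthogonal to it. These actions leave every $\langle h,S^j\rangle$ unchanged, but add fresh noise to another coordinate of the $S^j$. After seeing that noise, we tilt $h$ so as to decrease a potential. After $O(m)$ such steps, all $\langle h,S^j\rangle$ are negative. We then offer a good action that every model rejects.

### C.1 The design

Let $A\ge4$ be a constant to be chosen. Set $K=\lceil Am/(d-2)\rceil$ and $D=(d-2)K\ge Am$. The steps $k=1,\dots,D$ run through the pairs $(l,i)\in[K]\times\{2,\dots,d-1\}$ in lexicographic order. Let $h_0=e_1$.

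In step $k$, we offer for $4^l$ rounds the single action

$$\tfrac12\big(e_i-\langle h_{k-1},e_i\rangle e_1\big).$$

With $S^j$ denoting the value after these rounds, we then set

$$g_k^j=2^{1-l}\langle e_i,S^j\rangle,\qquad h_k=h_{k-1}+\varsigma_ks_k2^{1-l}e_i,\qquad y_k^j=\langle h_k,S^j\rangle.$$

The sign $\varsigma_k$ and the size $s_k\in[0,D^{-1/2}]$ are specified below.

The first coordinate of $h_k$ is always $1$, the last is $0$, and the others are at most $2D^{-1/2}\le1$ in absolute value. Hence the actions lie in the unit ball and $\|h_k\|^2\le5$. The action of step $k$ is orthogonal to $h_{k-1}$. With $y_0^j=\langle e_1,\zeta^j\rangle$, this gives

$$y_k^j=y_{k-1}^j+\varsigma_ks_kg_k^j.$$

Each $g_k^j$ is a linear combination of independent copies of $\xi$ with deterministic coefficients, and has variance at most $3$. Thus $\mathbb E(g_k^j)^4\le C$. Let $\mathcal G_{k-1}$ be the history before step $k$, including the perturbations. Given $\mathcal G_{k-1}$, each $g_k^j$ is a constant plus a centered variable with variance $1$ and fourth moment at most $C$. These variables are independent across $j$.

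Define

$$r_k^j=y_k^j+3-\frac kD,\qquad\Phi_k=\sum_j(r_k^j)_+^3,\qquad\psi_k=(\Phi_k/D)^{1/5}.$$

Let $T$ be the first $k\ge0$ at which $\Phi_k\le1$, or $\psi_k>1$, or $k=D$. For $1\le k\le T$, we take $s_k=\psi_{k-1}/\sqrt D$ and choose $\varsigma_k$ such that $\varsigma_k\sum_j(r_{k-1}^j)_+^2g_k^j\le0$. For $k>T$, we take $s_k=0$.

**Lemma C.1.** *If $A$ is large enough, then with probability at least $0.9$, we have $y_D^j\le-1$ for all $j$.*

*Proof.* Work on the event $\{k\le T\}\in\mathcal G_{k-1}$. Abbreviate $r_j=(r_{k-1}^j)_+$, $g_j=g_k^j$, $s=s_k$, and $\psi=\psi_{k-1}$. Since $\psi>D^{-1/5}$, we have $s\ge1/D$. The increment $u_j=\varsigma_ksg_j-1/D$ therefore satisfies $|u_j|\le s(1+|g_j|)$.

Taylor's formula and Young's inequality give

$$(r_k^j)_+^3\le r_j^3+3r_j^2u_j+3r_ju_j^2+|u_j|^3,\qquad3r_ju_j^2\le\frac{r_j^2}D+\frac94Du_j^4.$$

We sum over $j$ and use $s^3\le Ds^4=\psi^4/D$ to obtain

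$$\Phi_k-\Phi_{k-1}\le-3s\Big|\sum_jr_j^2g_j\Big|-\frac2D\sum_jr_j^2+\frac{4\psi^4}D\sum_j(1+|g_j|)^4.\tag{14}$$

For a centered variable $H\not\equiv0$ and any constant $\beta$, the inequalities of Jensen and Hölder give

$$2\,\mathbb E|\beta+H|\ge\mathbb E|H|\ge(\mathbb EH^2)^{3/2}/(\mathbb EH^4)^{1/2}.$$

Hence the conditional mean of $|\sum_jr_j^2g_j|$ is at least $c_0(\sum_jr_j^4)^{1/2}$, for a constant $c_0\in(0,1]$.

Next, use $\alpha+\beta\ge\alpha^{2/3}\beta^{1/3}$ for $\alpha,\beta\ge0$, and then the Cauchy–Schwarz inequality:

$$s\Big(\sum_jr_j^4\Big)^{1/2}+\frac1D\sum_jr_j^2\ge\Big(\frac{s^2}D\sum_jr_j^4\sum_jr_j^2\Big)^{1/3}\ge\Big(\frac{s^2\Phi_{k-1}^2}D\Big)^{1/3}=\psi^4.$$

By concavity, $\psi_k-\psi_{k-1}\le(\Phi_k-\Phi_{k-1})/(5D\psi^4)$. Combining these bounds with (14) yields

$$\mathbb E[\psi_k-\psi_{k-1}\mid\mathcal G_{k-1}]\le-\frac{c_0}{5D}+\frac1{D^2}\sum_j\mathbb E\big[(1+|g_j|)^4\mid\mathcal G_{k-1}\big].$$

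We sum over $k\le T$ and take expectations. Since $\mathbb E\Phi_0\le Cm$,

$$\mathbb E\psi_T+\frac{c_0}{5D}\mathbb ET\le\mathbb E\psi_0+\frac{Cm}D\le CA^{-1/5}.$$

For $A$ large, Markov's inequality gives $\mathbb P[\psi_T>1]+\mathbb P[T=D]\le0.1$. On the complement, $\Phi_T\le1$, so $r_T^j\le1$ and $y_D^j=y_T^j\le-1$ for all $j$. ∎

### C.2 From a common direction to linear regret

The design uses $n_1\le d\,4^{K+1}\le Cd\,e^{Cm/d}$ rounds and does not depend on $\theta^\star$. Let $h=h_D$, $V=V_{n_1}$, and $x^\dagger=Vh/\|Vh\|$. In all later rounds, we offer $\{0,x^\dagger\}$.

Let $\|\theta^\star\|=1/(3n_1)$, and let the rewards be noiseless. On the event of Lemma C.1, every model satisfies

$$\|Vh\|\,\langle x^\dagger,\theta_{n_1}^j\rangle=\Big\langle h,\sum_{s\le n_1}Y_sX_s\Big\rangle+\rho\,y_D^j\le\frac{\sqrt5}3-1<0.\tag{15}$$

The learner therefore plays $0$. This changes no model, so it plays $0$ forever.

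Draw the direction of $\theta^\star$ uniformly and independently of the perturbations. For $d\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. Hence, given $x^\dagger$, we have $\langle x^\dagger,\theta^\star\rangle\ge1/(30n_1\sqrt d)$ with probability at least $0.46$.

By Fubini's theorem, there is a fixed $\theta^\star$ for which this inequality and the event of Lemma C.1 hold together with probability at least $0.4$. On that event, $R_n\ge(n-n_1)/(30n_1\sqrt d)$ for all $n$. Since $R_n\ge0$, the first assertion of the theorem follows for any $N\geq30n_1\sqrt d$.

### C.3 Action sets that depend only on the observed history

Let $\xi$ be Rademacher, and keep $\theta^\star$ as above. The construction uses the perturbations only through the multiset $\{S^j\}_j$ after each of the $D$ forced blocks. We recover this multiset from the learner's actions.

After each block, insert $P=\lceil2m^2\ln(40mD)\rceil$ *probe rounds*, whose action set is the centered ball of radius $\alpha$. In a probe round, the action reveals the direction of the selected model. Call *ideal* the values of $V$, $S^j$, and $\theta^j$ computed without the probe rounds. We run the construction on these values.

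No forced action involves $e_d$, so the last coordinate of each ideal model is $\pm\rho$. The direction of an ideal model therefore determines the model. Given the forced actions and their rewards, it also determines the ideal $S^j$.

The ideal construction has finitely many possible outcomes. As $\alpha\to0$, the true models converge to the ideal ones uniformly over all outcomes. For $\alpha$ small, matching the observed direction to the nearest candidate thus recovers the ideal $S^{J_t}$ exactly. For the same reason, the strict inequality (15) continues to hold for the true models.

The indices $J_t$ are uniform and independent. By Hoeffding's inequality, rounding the observed frequencies to multiples of $1/m$ recovers all $D$ multisets, except with probability at most $2mD\,e^{-P/(2m^2)}\le0.05$. If the rounded frequencies do not sum to $1$, we offer $\{0\}$ from then on.

The linear regret of Section C.2 therefore occurs with probability at least $0.35$. It starts after $n_1+DP$ rounds, and $DP\le C(m+d)^4\le Cd^4e^{4m/d}$. Both $n_1+DP$ and $30n_1\sqrt d$ are thus at most $N=Cd^4e^{Cm/d}$, which completes the proof. ∎
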